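# MULTIDISTANCE FEASIBILITY AND OPTIMIZATION WITH MANY CONVEX SETS TAKE $\sqrt J$ SWEEPS, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

We count the projections needed to find a common point of $I$ closed convex sets in $R^J$ when each set has its own known Bregman distance. Let $B$ be a known convex body in the unit ball on which all the distances are defined. Suppose that $B$ and the sets have a ball of radius $\epsilon$ in common, and put $L=\log(3IJ/\epsilon)$. A randomized interior point algorithm finds a common point, with probability at least $0.9$, using $O(I\sqrt J\,L^2)$ projections plus a number polynomial in $J$ and $L$ alone. No function dominating the distances is used. The same number of evaluations of values and subgradients suffices to minimize a sum of $I$ convex 1-Lipschitz functions over $B$ to within $\epsilon$. The cutting plane bound for both problems is $O(IJL)$.

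Conversely, for $I\ge4$, $\epsilon=J^{-2}$ and $J/\log(IJ)$ large, every randomized algorithm for either problem needs at least a constant times $I\sqrt{J/\log(IJ)}$ calls, even if it may choose a new distance for every projection. The upper bounds are therefore optimal, up to logarithmic factors, once $I$ exceeds a fixed power of $JL$.

## 1. INTRODUCTION

Projection methods for the *convex feasibility problem* (CFP) look for a point of $C=\bigcap_{i=1}^I C_i$ by consulting the closed convex sets $C_i\subseteq R^J$ one at a time. We refer to one consultation as a *call* and to $I$ calls as a *sweep*. Our subject is the number of sweeps required when $I$ is much larger than $J$.

The distance for which projection is easy often differs from set to set. Byrne [9] therefore allows each $C_i$ its own Bregman distance
$$D_{f_i}(x,z)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle .$$
His multidistance successive generalized projection method converges when a suitable distance dominating all the $D_{f_i}$ is supplied. A special case led him to an interior point algorithm for convex minimization. That algorithm is now known to have error $O(1/k)$ after $k$ steps when a minimizer lies at finite Bregman distance [4]. A lower bound for the entropy is given in [2], and versions that treat one summand at a time are studied in [14]. The dimension-free bounds for sums and maxima of general convex functions [10,25] likewise grow as a power of the reciprocal of the accuracy.

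At high accuracy, the best general bounds known to us require a number of sweeps proportional to $J$. Cutting plane methods take $O(J\log(1/\epsilon))$ steps, and each step may cost a sweep [6]. Clarkson's sampling method [12] makes $O(IJ)$ membership tests in expectation. The method of Dong, Jiang, Lee, Padmanabhan and Ye [13] does better when each summand involves few variables, but its bound is of order $IJ$ otherwise. About $\sqrt J$ iterations suffice for explicitly given linear inequalities [18].

We prove three results.

* For arbitrary convex sets and arbitrary known distances, $O(\sqrt J L^2)$ sweeps suffice, apart from a number of calls polynomial in $J$ and $L$, provided that the intersection contains a ball of radius $\epsilon$ in the search region (Theorem 4.1).
* The same bound holds for minimizing a sum of arbitrary convex 1-Lipschitz functions to within $\epsilon$ (Theorem 5.1).
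* The exponent $1/2$ cannot be lowered by any choice of distances (Theorem 6.1). The dependence on $\epsilon$ cannot be dropped either: for exponentially small $\epsilon$, order $J/\log(IJ)$ sweeps are needed (Theorem 6.2).

Only calls are counted, and arithmetic is exact. We make no effort to reduce the degree of the additive polynomial, and we claim no improvement unless $I$ exceeds a fixed power of $JL$.

The algorithm builds a barrier from a small random fraction of the sets and follows a central path for about $\sqrt J$ rounds. In each round it tests every set at a few random points. A set that passes the tests contains, with high probability, the whole region in which the next step is taken. Few sets fail, and those few can be examined at length.

Several ingredients come from earlier work. Setting aside the constraints that a random subsample fails to enforce is Clarkson's idea [12]. The barrier is that of Bubeck and Eldan [7], whose use through sampling is discussed in [1]. Path following with a nonsmooth objective appears in [24], and spending one sweep on each trust region appears in [10]. Section 5 subtracts tangent planes, as in [17], and obtains sampling weights from log-concave random points, as is done for sums of norms in [16].

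Throughout, $0<\epsilon\le1$ and $L=\log(3IJ/\epsilon)$. The set $B$ is a convex body in the unit ball of $R^J$ that contains a ball of radius $\epsilon$. Separation queries for $B$ are free. The Euclidean norm is $|\cdot|$. The letter $P$ denotes a bound of the form $(2JL)^c$, with $c$ an absolute constant that may change from line to line.

## 2. THE ENTROPIC BARRIER

Let $K\subset R^n$ be a convex body. For $\theta\in R^n$ let $q_\theta$ be the probability density on $K$ proportional to $e^{\langle\theta,y\rangle}$. The *entropic barrier* $h$ is the conjugate of
$$h^*(\theta)=\log\int_K e^{\langle\theta,y\rangle}dy .$$
It is a Legendre function that tends to $+\infty$ at the boundary of $K$. The mean of $q_\theta$ is $m=\nabla h^*(\theta)$, so that $\nabla h(m)=\theta$, and its covariance is $\nabla^2h(m)^{-1}$. For $y\in\operatorname{int}K$ write $\|u\|_y=\langle\nabla^2h(y)u,u\rangle^{1/2}$, and let $\|\cdot\|_y^*$ be the dual norm.

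The function $h^*$ is self-concordant and $h$ is an $n$-self-concordant barrier [7,11]. The first two results below are standard consequences ([22], Sections 4.1 and 4.2).

**R1:** For $y\in\operatorname{int}K$ and $y'\in K$ we have $\|\nabla h(y)\|_y^*\le\sqrt n$ and $\langle\nabla h(y),y'-y\rangle\le n$. If this inner product is nonnegative, then $\|y'-y\|_y\le3n$.

**R2:** Let $y\in\operatorname{int}K$ and $r=\|y'-y\|_y$. If $y'\in\operatorname{int}K$, then
$$\langle\nabla h(y')-\nabla h(y),y'-y\rangle\ge r^2/(1+r).$$
If $r<1$, then $y'\in\operatorname{int}K$ and, for all $u$,
$$(1-r)\|u\|_y\le\|u\|_{y'}\le\frac{\|u\|_y}{1-r},\qquad \|\nabla h(y')-\nabla h(y)-\nabla^2h(y)(y'-y)\|_y^*\le\frac{r^2}{1-r}.$$
The same inequalities hold for $h^*$ in its own local norms.

**R3:** A real log-concave random variable with mean zero and variance one has density at most one and is nonnegative with probability at least $1/e$. Its fourth moment is bounded by an absolute constant ([20], Section 5).

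For the last two results, $K$ is given by a separation oracle, lies in a known ball of radius $R$ and contains some ball of radius $r$.

**R4:** The ellipsoid method finds a point of $K$ in a number of steps polynomial in $n$ and $\log(R/r)$. Given values and subgradients of a convex function with oscillation at most $V$ on $K$, it finds an $\eta$-minimizer in $K$ in a number of steps polynomial in these quantities and $\log(2+V/\eta)$ [6,15].

**R5:** A point whose law is within $\eta$ of $q_\theta$ in total variation can be drawn with a number of oracle queries polynomial in $n$, $\log(R/r)$, $\log(2+R|\theta|)$ and $1/\eta$. See [19]; an interior starting point is supplied by the shallow-cut ellipsoid method [15].

## 3. THE SAMPLED INTERIOR POINT ALGORITHM

This section contains the part of the argument shared by the two problems.

**Assumptions and notation:**

A random set $S\subseteq\{1,\dots,I\}$ contains each index independently with probability $1/N$, where $N\le P$ is fixed below. From $S$ we shall construct a convex body $K\subset R^n$, with $n=J$ or $J+1$, and a convex function $g$ on $K$. With $R=2I+3$, they will have these properties:

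* $K$ lies in the ball of radius $R$ about the origin and contains a ball of radius $\epsilon$.
* A separation query for $K$ costs at most $|S|$ calls.
* $g$ is $R$-Lipschitz.

For $t\ge0$ let $y(t)$ minimize $tg+h$. For $t>0$ the vector $-\nabla h(y(t))/t$ is a subgradient of $g$ at $y(t)$, so R1 gives
$$g(y(t))\le\min_K g+n/t. \tag{1}$$

Put $\delta=1/100$, $t_0=0$, $t_1=\delta/R^2$, and $t_{k+1}=(1+\delta/\sqrt n)t_k$ for $k\ge1$. Given a target $T$ with $1\le T\le800J^2/\epsilon$, let $\kappa$ be the first index with $t_\kappa\ge T$. Let $w$ be the least positive integer for which
$$I(0.76)^w\le\gamma:=\frac1{100w\kappa}.$$
Then $\kappa=O(\sqrt J L)$ and $w=O(L)$.

**The algorithm:**

In round $k$ we write
$$t=t_{k+1},\qquad y'=y(t),\qquad m=\nabla h^*(\theta^k),\qquad E(r)=\{y:\|y-m\|_m\le r\}.$$
The points $y'$ and $m$ are used only in the analysis.

**Algorithm 3.1** *Let $\theta^0=0$. For $k=0,\dots,\kappa-1$ do the following.*

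*(a) From the mean and covariance of a sample from $q_{\theta^k}$, obtain a point $\hat m$ and a symmetric matrix $G$ with*
$$\|\hat m-m\|_m\le\delta^2,\qquad(1-\delta^2)\nabla^2h(m)\preceq G\preceq(1+\delta^2)\nabla^2h(m). \tag{2}$$
*Put*
$$\hat h(y)=\langle\theta^k,y-\hat m\rangle+\tfrac12\langle G(y-\hat m),y-\hat m\rangle,\qquad \hat E=\{y:\langle G(y-\hat m),y-\hat m\rangle\le1/400\}.$$

*(b) Draw $w$ fresh independent test points $\xi_1,\dots,\xi_w$ from $q_{\theta^k}$ and make a sweep at each. Build a convex model $\hat g$ of $g$ on $\hat E$, as specified in Section 4 or 5.*

*(c) Find $\hat y\in\hat E$ that minimizes $t\hat g+\hat h$ over $\hat E$ to within $\delta^4$. Set $\theta^{k+1}=\nabla\hat h(\hat y)$.*

Call round $k$ *centered* if $\|m-y(t_k)\|_{y(t_k)}\le\delta$. Round $0$ is centered, since there $m=y(0)$. Call the model *accurate* if $\hat g$ has a subgradient $v$ at $y'$ with
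$$\|tv+\nabla h(y')\|_m^*\le\delta^2. \tag{3}$$

**Preliminary results:**

**Lemma 3.1** *For every $k$ we have $\|y(t_{k+1})-y(t_k)\|_{y(t_k)}\le\delta/(1-\delta)$.*

**Proof:** Write $y=y(t_k)$ and $r=\|y'-y\|_y$. For $k\ge1$, monotonicity of $\partial g$ gives
$$\langle\nabla h(y')/t_{k+1}-\nabla h(y)/t_k,\ y'-y\rangle\le0.$$
Hence, by R1,
$$\langle\nabla h(y')-\nabla h(y),y'-y\rangle\le\frac{\delta}{\sqrt n}\langle\nabla h(y),y'-y\rangle\le\delta r .$$
For $k=0$ we have $\nabla h(y)=0$ and $|\nabla h(y')|\le t_1R$. Also $|y'-y|\le Rr$, because the unit ball of $\|\cdot\|_y$ about $y$ lies in $K$. So the left side is again at most $\delta r$. In both cases R2 gives $r/(1+r)\le\delta$. ∎

**Lemma 3.2** *In a centered round, $y'\in E(3\delta)$, $|\theta^k|\le e^P$ and $q_{\theta^k}\le e^P$. If (2) holds as well, then*
$$E(1/25)\subseteq\hat E\subseteq E(1/16)\subseteq K,$$
*the set $\hat E$ contains a ball of radius $e^{-P}$, and $|\hat h|\le\sqrt n$ on $\hat E$.*

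**Proof:** By Lemma 3.1 and R2,
$$\|y'-m\|_m\le\frac{\delta+\delta/(1-\delta)}{1-\delta}\le3\delta .$$
Since $\nabla h(y(0))=0$, R1 places all of $K$ within local distance $3n$ of $y(0)$. As $K$ contains a ball of radius $\epsilon$, we get $\|u\|_{y(0)}\le3n|u|/\epsilon$. By R2 the local norm at most doubles from $y(t_j)$ to $y(t_{j+1})$, and from $y(t_k)$ to $m$. Thus $\|u\|_m\le e^P|u|$, and R1 gives $|\theta^k|\le e^P$.

Shrink $K$ by the factor $(1+2R|\theta^k|)^{-1}$ toward a point where $q_{\theta^k}$ is largest. On the resulting set the density is at least $1/e$ times its maximum. That maximum is therefore at most $e(1+2R|\theta^k|)^n/\operatorname{vol}K\le e^P$.

The inclusions follow from (2) and R2, and the ball from $\|u\|_m\le e^P|u|$. The bound on $\hat h$ follows from (2) and $\|\theta^k\|_m^*\le\sqrt n$. ∎

**Proposition 3.1** *If round $k$ is centered, (2) holds and the model is accurate, then round $k+1$ is centered.*

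**Proof:** By R2, (2) and $y'\in E(3\delta)$,
$$\|\nabla\hat h(y')-\nabla h(y')\|_m^*\le\frac{9\delta^2}{1-3\delta}+3\delta^3+(1+\delta^2)\delta^2\le11\delta^2. \tag{4}$$
By (3), the function $t\hat g+\hat h$ has a subgradient at $y'$ of dual norm at most $12\delta^2$. This function is strongly convex with modulus $1-\delta^2$ in $\|\cdot\|_m$. So $\rho=\|\hat y-y'\|_m$ satisfies
$$\tfrac12(1-\delta^2)\rho^2\le12\delta^2\rho+\delta^4,$$
and $\rho\le25\delta^2$. Using (2) and (4) again, $\|\theta^{k+1}-\nabla h(y')\|_m^*\le37\delta^2$. The dual norm of this vector at $y'$ is then at most $39\delta^2$. Applying R2 to $h^*$ gives
$$\|\nabla h^*(\theta^{k+1})-y'\|_{y'}\le40\delta^2\le\delta.\qquad∎$$

**The cost of sampling:**

We shall discard several bad events in each round. Call such an event *negligible* if, with probability at least $1-\gamma$, it is not the first bad event to occur. There will be at most $6w$ of them per round, so their union has probability at most $0.06$.

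In coordinates that make $q_{\theta^k}$ isotropic, R3 and Chebyshev's inequality show that $P$ samples make the failure of (2) negligible. The whole run thus uses at most $P$ samples. By R5 and Lemma 3.2 they can be drawn so accurately that, with probability $0.99$, they agree with exact samples up to the first bad event. We analyze the run with exact samples.

The sampler makes at most $P$ queries for $K$ in all, and this bound does not depend on $S$. We take it as the definition of $N$. No other step queries $K$. Since $N|S|$ has mean $I$, sampling costs at most $100I$ calls with probability $0.99$.

Altogether we discard an event of probability at most $0.08$. The algorithm is stopped if it exceeds its budget of calls.

**Two lemmas on the test points:**

**Lemma 3.3** *Let $U_1,\dots,U_I$ be convex sets determined before the test points of a round are drawn. Outside a negligible event, every $U_i$ that contains all the test points contains $E(1/8)$.*

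**Proof:** Suppose that $U_i$ misses a point $y\in E(1/8)$. Then it is disjoint from some open half-space $\{\xi:\langle a,\xi-y\rangle>0\}$, and we may take $\|a\|_m^*=1$. Under $q_{\theta^k}$ the variable $\langle a,\xi-m\rangle$ is log-concave with mean zero and variance one, while $\langle a,y-m\rangle\le1/8$. By R3 the half-space has probability at least $1/e-1/8>0.24$. A union bound gives failure probability at most $I(0.76)^w\le\gamma$. ∎

The second lemma is a change of measure of the kind used in PAC-Bayesian bounds [21].

**Lemma 3.4** *Let $\Omega$ be a set of volume at most $e^P$ in a Euclidean space, and let $a_1,\dots,a_I:\Omega\to[0,1]$ be measurable, none of these depending on $S$. Let $\omega\in\Omega$ be a random point, possibly defined only on some event, whose law given $S$ has density at most $e^P$. Outside an event of probability at most $\gamma$,*
$$\sum_{i=1}^Ia_i(\omega)\le2N\Big(\sum_{i\in S}a_i(\omega)+2P+\log\frac1\gamma\Big).$$

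**Proof:** Put
$$Z(u)=\exp\Big(\frac1{2N}\sum_{i=1}^Ia_i(u)-\sum_{i\in S}a_i(u)\Big).$$
For $a\in[0,1]$ we have $1-(1-e^{-a})/N\le e^{-a/(2N)}$. Hence $\mathbb E Z(u)\le1$ for each fixed $u$. Therefore
$$\mathbb E Z(\omega)\le e^P\,\mathbb E\int_\Omega Z(u)\,du\le e^{2P},$$
and Markov's inequality applies. ∎

## 4. CONVEX FEASIBILITY WITH MULTIPLE DISTANCES

**Assumptions:**

A call to $C_i$ at $x\in B$ either confirms that $x\in C_i$ or returns a vector $a$ with $\langle a,c-x\rangle<0$ for all $c\in C_i$.

One Bregman projection provides such a call. Let $f_i$ be a known Legendre function with $B\subseteq\operatorname{int}\operatorname{dom}f_i$, suppose that $C_i$ meets $B$, and let $p$ minimize $D_{f_i}(\cdot,x)$ over $C_i$. If $p=x$, then $x\in C_i$. Otherwise the variational characterization of $p$ in [5] shows that $a=\nabla f_i(x)-\nabla f_i(p)$ satisfies
$$\langle a,c-x\rangle\le\langle a,p-x\rangle<0\qquad(c\in C_i).$$
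No relation among the $f_i$ is required.

Split constraints $C_i=\{x:A_ix\in Q_i\}$ are covered as well. With $P_{Q_i}$ the orthogonal projection, take $a=A_i^T(A_ix-P_{Q_i}A_ix)$.

**The feasibility theorem:**

**Theorem 4.1** *Suppose that $C\cap B$ contains a ball of radius $\epsilon$. There is a randomized algorithm that makes*
$$O(I\sqrt J\,L^2)+(2JL)^{O(1)} \tag{5}$$
*calls and returns a point of $C\cap B$ with probability at least $0.9$.*

**Proof:** Apply Algorithm 3.1 with $n=J$, $T=800J^2/\epsilon$, and
$$K=B\cap\bigcap_{i\in S}C_i,\qquad g(y)=\sum_{i=1}^I\operatorname{dist}(y,C_i\cap B),$$
where dist is Euclidean distance. In step (b) let $A$ consist of those $i$ for which some test point lies outside $C_i$, and put
$$\hat g(y)=\sum_{i\in A}\operatorname{dist}(y,C_i\cap B).$$

*Accuracy.* Consider a centered round. By Lemma 3.3, every $C_i$ with $i\notin A$ contains $E(1/8)$, outside a negligible event. Since $E(1/8)\subseteq K\subseteq B$, we have $\hat g=g$ on $E(1/8)$. Thus (3) holds with left side zero. By Proposition 3.1 and induction, every round is centered.

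*Cost.* Apply Lemma 3.4 to each test point, with $\Omega=B$ and $a_i$ equal to one outside $C_i$ and zero on it. Lemma 3.2 supplies the bound on the density. Test points lie in $K$, so the sum over $S$ vanishes. Each test point therefore lies outside at most $P$ of the sets, and $|A|\le P$.

Step (c) is carried out by minimizing
$$t\sum_{i\in A}|y-c_i|+\hat h(y)$$
over $y\in\hat E$ and $c_i\in C_i\cap B$, $i\in A$. This problem has at most $P$ variables. Its domain contains a ball of radius $e^{-P}$, and its objective has oscillation at most $e^P$. By R4 it takes at most $P$ calls. The sweeps cost $\kappa wI$ calls and sampling costs at most $100I$, which gives (5).

*The output.* Consider the last round, in which $t\ge T$. Let $B_0\subseteq C\cap B$ be a ball of radius $\epsilon$. For $c\in B_0$ we have $g(c)=0$, and hence
$$\langle\nabla h(y'),c-y'\rangle\ge t\big(g(y')-g(c)\big)\ge0 .$$
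By R1 and R2, $\|c-y'\|_m\le4J$. With $\lambda=1/(400J)$, the ball
$$B_1=(1-\lambda)y'+\lambda B_0$$
therefore lies in $E(1/25)\subseteq\hat E$.

By (1), each $C_i$ contains a point $c_i$ with $|c_i-y'|\le J/T=\lambda\epsilon/2$. It then contains $(1-\lambda)c_i+\lambda B_0$, and so it contains the ball concentric with $B_1$ of half the radius.

Consequently $\hat E\cap\bigcap_{i\in A}C_i$ contains a ball of radius $\epsilon/(800J)$. By R4, a further $P$ calls produce a point of this set. The point lies in $B$ and in all the remaining sets, because these contain $\hat E$. ∎

## 5. SUMS OF CONVEX FUNCTIONS

**Assumptions:**

The functions $F_1,\dots,F_I$ are convex and 1-Lipschitz on an open convex set containing $B$, and $F=\sum_iF_i$. A call to $F_i$ at $x\in B$ returns its value and a subgradient.

This includes inconsistent feasibility problems with several distances. For instance, $F_i$ may be the distance to $C_i$ in a norm $\langle G_i\,\cdot,\cdot\rangle^{1/2}$, where $G_i$ is symmetric with eigenvalues in $(0,1]$. A call is then one oblique projection.

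**The optimization theorem:**

**Theorem 5.1** *There is a randomized algorithm whose number of calls is bounded as in (5) and which, with probability at least $0.9$, returns $x\in B$ with $F(x)\le\min_BF+\epsilon$.*

**Proof:** After one sweep we may subtract constants so that $|F_i|\le2$ on $B$. Let $n=J+1$, write $y=(x,s)$, and regard the $F_i$ as functions of $y$ that do not depend on $s$. With $F_S=\sum_{i\in S}F_i$, take $T=1/\epsilon$ and
$$K=\{(x,s):x\in B,\ F_S(x)\le s\le2I+2\},\qquad g(y)=s+\sum_{i\notin S}F_i(y).$$
The assumptions of Section 3 hold. Moreover $F\le g$ on $K$, and $\min_Kg=\min_BF$.

In step (b), draw a point $z$ uniformly from $\hat E$ before drawing the test points, and make a sweep at $z$ too. Almost surely every $F_i$ is differentiable there. Put
$$\psi_i(y)=D_{F_i}(y,z),\qquad \sigma_i=\max_{1\le l\le w}\psi_i(\xi_l),\qquad W=\sum_{i=1}^I\min(1,t\sigma_i).$$
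Consider a centered round. Lemma 3.3, applied to the convex sets $\{y\in K:\psi_i(y)<\max_{E(1/8)}\psi_i\}$, gives
$$0\le\psi_i\le\sigma_i\quad\text{on }E(1/8) \tag{6}$$
for all $i$, outside a negligible event.

*A bound on $W$.* Let $u$ be any nonnegative concave function on $K$, and let $y_1,y_2\in E(1/16)$. Then $2y_2-y_1\in E(3/16)\subseteq K$, so
$$u(y_1)\le2u(y_2). \tag{7}$$
We use (7) for two functions. The first is $u_0(y)=s-F_S(y)$. Lowering the last coordinate of $y'$ by $u_0(y')$ keeps it in $K$, so (1) gives $u_0(y')\le n/t$. The second is
$$u_1=u_0+\sum_{i\in S}\psi_i ,$$
which is affine and satisfies $u_1(z)=u_0(z)$. Given $z$, a test point $\xi$ has mean $m$, and therefore
$$\mathbb E\sum_{i\in S}\psi_i(\xi)\le u_1(m)\le2u_1(z)\le4u_0(y')\le4n/t .$$
By Markov's inequality, $\sum_{i\in S}t\psi_i(\xi_l)\le4n/\gamma$ for each $l$, outside $w$ negligible events.

Now apply Lemma 3.4 to $\omega=(\xi_l,z)$, with $\Omega=(B\times[-R,R])^2$ and
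$$a_i(y,z)=\min\big(1,tD_{F_i}(y,z)\big).$$
These functions are defined almost everywhere and do not depend on $S$. Lemma 3.2 bounds the densities of $\xi_l$ and $z$. Summing the resulting inequalities over $l$ yields $W\le P$.

*The model.* Let $M=1+144W/(\gamma\delta^4)$. Place each $i\notin S$ in a set $A$ independently, with probability $\pi_i=\min(1,Mt\sigma_i)$, and define
$$\hat g(y)=s+\sum_{i\notin S}\big(F_i(z)+\langle\nabla F_i(z),y-z\rangle\big)+\sum_{i\in A}\frac{\psi_i(y)}{\pi_i}.$$
The expected size of $A$ is at most $MW$, so $|A|\le P$ outside a negligible event. Evaluating $\hat g$ and a subgradient costs $|A|$ calls.

The terms with $\pi_i=1$ cancel in $\hat g-g$. On $\hat E$, by (6), the remaining terms $t\psi_i$ add up to at most $W$, and each remaining term $t\psi_i/\pi_i$ is at most $1/M$. Hence
$$t|\hat g-g|\le W+|A|\le P\quad\text{on }\hat E. \tag{8}$$
In particular the objective in step (c) has oscillation at most $e^P$, and R4 carries out that step with $P$ calls.

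*Accuracy.* By the sum rule for subgradients there are $v_i\in\partial\psi_i(y')$, chosen independently of $A$, with
$$-\nabla h(y')/t=(0,1)+\sum_{i\notin S}\big(\nabla F_i(z)+v_i\big).$$
Since $y'\in E(1/25)$, inequality (6) gives $\|v_i\|_m^*\le\sigma_i/(1/8-1/25)\le12\sigma_i$. In particular $v_i=0$ when $\pi_i=0$.

Replacing $\sum_{i\notin S}v_i$ by $\sum_{i\in A}v_i/\pi_i$ produces a subgradient $v$ of $\hat g$ at $y'$ with mean $-\nabla h(y')/t$. By independence,
$$\mathbb E\big(\|tv+\nabla h(y')\|_m^*\big)^2\le\sum_{0<\pi_i<1}\frac{144\,t^2\sigma_i^2}{\pi_i}\le\frac{144W}{M}\le\gamma\delta^4 .$$
So the failure of (3) is negligible, and Proposition 3.1 shows that every round is centered. Each round uses $w+1$ sweeps, and the total cost is bounded as in (5).

*The output.* Return the first component $\hat x$ of the last $\hat y$. By (8), the bound on $\hat h$ in Lemma 3.2, and (1),
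$$F(\hat x)\le g(\hat y)\le g(y')+P/t\le\min_BF+(2JL)^c\epsilon$$
for an absolute constant $c$.

To remove the factor $(2JL)^c$, run the algorithm with $e^{-c'L}$ in place of $\epsilon$. This multiplies $L$ by at most $c'+1$. Since $2JL\le e^{2L}$, the error becomes at most $(c'+1)^ce^{(2c-c')L}$. This is below $e^{-L}\le\epsilon$ for a large absolute constant $c'$. ∎

## 6. LOWER BOUNDS

**Assumptions:**

Now $B$ is the unit ball and each $C_i$ lies in $B$. We allow a more powerful call. The algorithm names an index $i$ and any differentiable, strictly convex function $\varphi$ on a neighborhood of $B$, and it receives the minimizer of $\varphi$ over $C_i$. This includes the Bregman projections of Section 4, with the distance chosen afresh at every call.

The construction uses a chain of constraints whose links have hidden owners, as in [10]. The sets also share an enclosing body, which plays the part of the wall function of [8].

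**Theorem 6.1** *There are absolute constants $c_0,c_1>0$ with the following property. Let $I\ge4$ and $J\ge c_0\log(IJ)$, and consider a randomized algorithm making at most*
$$c_1I\sqrt{J/\log(IJ)}$$
*calls. There are closed convex sets $C_1,\dots,C_I\subseteq B$, whose intersection contains a ball of radius $1/J$, such that with probability at least $0.9$ the output is farther than $J^{-2}$ from some $C_i$.*

The value and a subgradient of $F_i=\operatorname{dist}(\cdot,C_i)$ are determined by one orthogonal projection. So the same bound applies to the problem of Section 5 with $\epsilon=J^{-2}$.

**Proof:** Put
$$\alpha=4\sqrt{\log(IJ)/J},\qquad \ell=\lfloor1/(3\alpha)\rfloor .$$
Choose $c_0$ so that $\ell\ge24$, and $c_1$ so that the number of calls is at most $I\ell/16$. We use a random instance, so it suffices to treat a deterministic algorithm.

*The instance.* Let $v_1,\dots,v_\ell$ be a uniformly random orthonormal system. Independently, let $i_0,\dots,i_{\ell-1}$ be independent and uniform in $\{1,\dots,I\}$. Define
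$$K_j=\operatorname{conv}\big(\alpha B\cup\{v_1,\dots,v_j\}\big)\qquad(0\le j\le\ell),$$
$$H_0=\Big\{x:\langle v_1,x\rangle\ge\frac1{4\ell}\Big\},\qquad H_s=\{x:\langle v_s-v_{s+1},x\rangle\le2\alpha^2\}\quad(1\le s<\ell),$$
and
$$C_i=K_\ell\cap\bigcap_{s:\,i_s=i}H_s .$$
The point $x^j=(v_1+\dots+v_j)/(2\ell)$ lies in $H_s$ for all $s<j$, and the ball of radius $\alpha/2$ about it lies in $K_j$. The ball of radius $\alpha^2\ge1/J$ about $x^\ell$ lies in $K_\ell$ and in every $H_s$, hence in every $C_i$.

*An auxiliary run.* Keep a *level* $j$, initially zero. On a call $(i,\varphi)$, increase $j$ by one as long as $j<\ell$ and $i=i_j$. Stop if $j=\ell$. Otherwise answer with the minimizer $p$ of $\varphi$ over
$$K_j\cap\bigcap_{s<j:\,i_s=i}H_s. \tag{9}$$

Condition on all the vectors and on $i_0,\dots,i_{j-1}$. Until a match occurs, the indices compared with $i_j$ form a sequence that does not depend on $i_j$. A match among the first $\lceil I/4\rceil$ comparisons therefore has probability at most $1/2$. Each comparison after the first requires a new call. Thus, given the past, leaving a level requires at least $I/4$ new calls with probability at least $1/2$.

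To reach level $\ell$ within $I\ell/16$ calls, at most $\ell/4$ levels can be this expensive. By Hoeffding's inequality this has probability at most $e^{-\ell/8}<0.05$.

*Agreement with the true run.* Consider an answer $p$ given at level $j<\ell$. The point $x^j$ belongs to (9) and is interior to $K_j$. The sum rule for normal cones [23] gives
$$-\nabla\varphi(p)=u+u',$$
where $u$ is normal at $p$ to $K_j$ and $u'$ is normal at $p$ to the intersection of the half-spaces in (9). Choose the decomposition with $|u|$ least. Let $p^\perp$ be the component of $p$ orthogonal to $v_1,\dots,v_j$. Since $p\in K_j$, we have $|p^\perp|\le\alpha$.

The event that this answer is given at level $j$ is determined by $v_1,\dots,v_j$ and the indices $i_s$, and so are $u$ and $p$. Given these, each $v_s$ with $s>j$ is uniform on the unit sphere of a subspace of dimension at least $J/2$. For a fixed vector $a$, the spherical cap estimate ([3], Lemma 2.2) gives
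$$\Pr\big(|\langle v_s,a\rangle|>\alpha|a|\big)\le2e^{-J\alpha^2/4}=2(IJ)^{-4}. \tag{10}$$
Apply (10) to $u$ and $p^\perp$, for every $s>j$ and every answer. Apply it once more at the end, with $p$ the orthogonal projection of the output $\hat x$ onto $K_j$ and $u=\hat x-p$. By a union bound, with probability at least $0.95$ we have in all these cases
$$\langle v_s,u\rangle\le\alpha|u|,\qquad|\langle v_s,p\rangle|\le\alpha^2\qquad(s>j). \tag{11}$$

Since $\alpha B\subseteq K_j$, we have $\alpha|u|\le\langle u,p\rangle$. The first inequality in (11) then shows that $u$ is normal to $K_\ell$ at $p$. So $p$ remains the minimizer when $K_j$ is replaced by $K_\ell$ in (9). The second inequality shows that $p\in H_s$ for all $s>j$. Finally $i\ne i_j$, so $H_j$ is not one of the constraints of $C_i$. Hence $p$ is the true answer, and the two runs agree.

*The output.* With probability at least $0.9$ the runs agree and end at a level $j<\ell$. Suppose that $\hat x$ is within $\eta$ of every $C_i$. Its projection onto $K_j$ is also its projection onto $K_\ell$, so (11) gives
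$$\langle v_\ell,\hat x\rangle\le\alpha^2+\eta .$$
On the other hand, $\hat x$ is within $\eta$ of every $H_s$. Adding the corresponding inequalities and using $2\ell\alpha^2\le1/(4\ell)$, we obtain
$$\langle v_\ell,\hat x\rangle\ge\frac1{4\ell}-2(\ell-1)\alpha^2-(2\ell-1)\eta\ge2\alpha^2-(2\ell-1)\eta .$$
Therefore $\eta\ge\alpha^2/(2\ell)\ge\alpha^3>J^{-2}$. ∎

The next result shows that a bound of order $\sqrt J$ sweeps must depend on the size of the feasible set.

**Theorem 6.2** *There are absolute constants $c_0,c_1>0$ such that the following holds for $I\ge4$ and $J\ge c_0\log(IJ)$. Every randomized algorithm making at most $c_1IJ/\log(IJ)$ calls fails to return a point of $C$, with probability at least $0.9$, on some instance in which $C$ contains a ball of radius $2^{-J}$.*

**Proof:** Keep $\alpha$, and take $\ell=\lfloor1/(64\alpha^2)\rfloor$. Choose the constants so that $\ell\ge24$ and there are at most $I\ell/16$ calls. Repeat the construction with $K_j=B$ for all $j$ and
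$$H_0=\{x:\langle v_1,x\rangle\ge3\alpha\},\qquad H_s=\{x:\langle2v_s-v_{s+1},x\rangle\le3\alpha\}.$$
The point $\sum_{s=1}^\ell(3+3^{s-\ell})\alpha v_s$ has norm at most $1/2$ and satisfies each inequality with slack at least $3^{1-\ell}\alpha$. Thus $C$ contains a ball of radius $3^{-\ell}\alpha\ge2^{-J}$. By induction on $s$, every $x\in C$ has $\langle v_\ell,x\rangle\ge3\alpha$.

As before, the auxiliary run stays below level $\ell$ with probability at least $0.95$. By (10), with probability at least $0.95$, every answer $p$ at level $j$ has $|\langle v_s,p\rangle|\le\alpha$ for $s>j$, and the same is true of the output if it lies in $B$. Each answer then belongs to $H_s$ for all $s>j$, so the two runs agree. The output either lies outside $B$ or has $\langle v_\ell,\hat x\rangle\le\alpha$, and so it is not in $C$. ∎

## SUMMARY

When $I$ exceeds a fixed power of $JL$, about $\sqrt J$ sweeps suffice to solve a convex feasibility problem whose solution set contains a ball of radius $\epsilon$ in $B$, or to minimize a sum of convex 1-Lipschitz functions over $B$ to within $\epsilon$. The factors omitted here are logarithmic in $I$, $J$ and $1/\epsilon$. Any collection of known Bregman distances defined on $B$ attains this bound without a dominating function. At accuracy $J^{-2}$, and with $J/\log(IJ)$ large, no choice of distances improves it in the worst case by more than logarithmic factors.

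The optimal number of calls for smaller values of $I$ remains open, as does the exact dependence on $\log(1/\epsilon)$.
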